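# Limits of Unicast Fairness Under Optimal Multicast Session Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimization-based multicast congestion control with receiver-weighted $\alpha$-fair utilities, a session with $R$ receivers obtains at most $R^{1/\alpha}$ times the rate of a unicast flow whose route lies in its tree. The same objective has been proposed for deciding how to split a group into several single-rate sessions. We determine what remains of the fairness bound when the split is exactly optimal and routing trees are fixed. Against one unicast flow, the worst-case unfairness of the TCP-like utility ($\alpha=2$) rises from $\sqrt R$ to $\Theta(R^{2/3})$. No increasing, strictly concave, differentiable utility does better than $\Omega(R^{2-\sqrt2})$, and $\alpha=1+\sqrt2$ attains this order. Against at least $\sqrt R$ unicast flows with a common route, the best possible bound is $(1+o(1))\sqrt{R\ln R}$, and the TCP-like utility attains it, including the leading constant. For $\alpha\ge2$ and at least $R^{1/\alpha}$ such flows, we also determine, up to constant factors, how much fairness an approximately optimal split can recover.

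## 1 Introduction

A network operator who enables multicast needs to know how much bandwidth one group can take from the unicast traffic beside it. Shapiro, Towsley and Kurose [1] answer this question for congestion control based on utility maximization. They weight each single-rate session by its number of receivers $R$. If marginal utility is $x^{-\alpha}$, a session then obtains at most $R^{1/\alpha}$ times the rate of a unicast flow whose route lies in its tree. For the utility that models TCP the factor is $\sqrt R$, and it can be brought arbitrarily close to one by increasing $\alpha$.

Their argument for these weights comes from a different problem. A group with heterogeneous receivers may be split into sessions of different rates, and aggregate utility is used to decide which split is best. They show that only weights proportional to session size make this decision invariant under linear transformations of utility. Their fairness analysis, however, treats the sessions as given. A split group sends several streams over one link, and a competing flow feels their sum.

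In this paper, we ask how far the fairness bound can be improved when the group is split as the objective recommends. We compare the total rate of the group along a route with the rate of each of $m$ unicast flows on that route. The answer is not obvious, because the objective charges for every duplicated stream and will merge two sessions whenever that pays.

We find that the choice of utility function cannot make the unfairness small. Table 1 summarizes the worst case over all networks with fixed routing trees.

| Utility | No splitting | Optimal split, $m=1$ | Optimal split, $m\ge\sqrt R$ |
|---|---|---|---|
| $\alpha=2$ (TCP-like) | $\sqrt R$ | $\Theta(R^{2/3})$ | $(1+o(1))\sqrt{R\ln R}$ |
| fixed $\alpha\ge1+\sqrt2$ | $R^{1/\alpha}$ | $\Theta(R^{1-1/\alpha})$ | $\Theta(R^{1-1/\alpha})$ |
| best utility | arbitrarily near 1 | $\Theta(R^{2-\sqrt2})$ | $(1+o(1))\sqrt{R\ln R}$ |

*Table 1: Worst-case unfairness of a group with $R$ receivers. The last row ranges over all increasing, strictly concave, differentiable utilities, even ones chosen with knowledge of $R$ and $m$.*

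Two consequences stand out. First, increasing $\alpha$ eventually makes matters worse, and the exponent of $R$ tends to one rather than zero. Second, against many competitors the TCP-like utility is asymptotically the fairest of all these utilities. The lower bounds need only one shared link followed by private access links, and the optimal split in each example is unique.

These results concern exact optimality. Giving up a factor $1+\epsilon$ in the multicast rates restores the bound $R^{1/\alpha}$ up to a factor $1+1/\epsilon$. For $\alpha\ge2$ and many competitors we find the right dependence on $\epsilon$, with a lower bound that applies to every feasible split, however its rates are chosen.

Section 2 reviews earlier work and Section 3 states the model. In Section 4 we reduce the worst case over networks to a one-dimensional problem. Section 5 proves lower bounds for arbitrary utilities, and Section 6 proves matching upper bounds. Section 7 treats approximately optimal splits.

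## 2 Background and Related Work

Kelly [2] and Low and Lapsley [3] formulate congestion control as the maximization of a sum of concave utilities under capacity constraints. Mo and Walrand [4] study the $\alpha$-fair family

$$u_1(x)=\ln x,\qquad u_\alpha(x)=\frac{x^{1-\alpha}}{1-\alpha}\quad(\alpha>1),$$

which approaches max-min fairness as $\alpha\to\infty$. Following Kunniyur and Srikant [5], the utility $u_2(x)=-1/x$ is used to model TCP.

Wang and Schwartz [6] propose bounding the ratio between multicast and TCP rates instead of requiring equality. Legout, Nonnenmacher and Biersack [7] study policies that reward a session according to its number of downstream receivers. The closest work to ours is [1], from which we take the objective, the session-splitting problem and the comparison between nested sessions. The bounds in [1] are for individual sessions, and our results do not contradict them.

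Serving one group by several replicated streams appears in the destination set grouping of Cheung, Ammar and Li [8], and Golestani and Sabnani [9] discuss regrouping as a response to congestion. Yang, Kim and Lam [10] compute optimal receiver partitions by dynamic programming, and report that four or five subgroups yield most of the benefit. Adler and Rubenstein [11] study the complexity of pricing split sessions, and Kim and Ammar [12] compare replication with layering. We know of no earlier bounds on the unfairness that a utility-maximizing split imposes on unicast traffic.

Three of our techniques have familiar antecedents. Optimizing a density of rates is analogous to high-resolution quantization [13]. The maximum chosen in the proof of Theorem 3 is a simple form of a Pólya peak [14]. Rounding rates to a geometric grid is standard in multicast routing [15].

## 3 Problem Formulation

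### 3.1 Splitting with Elastic Competitors

A network is a finite directed graph with positive link capacities. It carries finitely many *groups*. Each group has a source, a set of receivers and a fixed directed tree that reaches them. A unicast flow is a group with one receiver.

A *split* partitions each group into sessions and gives each session $s$ a rate $x_s>0$. A session uses the links on the paths to its own receivers. The split is *feasible* if the rates of the sessions on each link sum to at most its capacity.

Throughout, a *utility* is an increasing, strictly concave, differentiable function $u:(0,\infty)\to\mathbb R$. Thus $u'$ is positive, continuous and strictly decreasing. If session $s$ has $R_s$ receivers, aggregate utility is

$$U=\sum_s R_s\,u(x_s).\tag{1}$$

A feasible split that maximizes (1) is *optimal*. One exists whenever $u(0+)=-\infty$, and one exists in every network that we construct.

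For a fixed partition, maximizing (1) is the congestion control problem of [1, Section 5]. Maximizing also over partitions is the session-splitting problem of [1, Section 4.3], with rates set by that mechanism. We make one change. The splitting problem in [1] holds competing traffic constant, whereas we let it adapt, as the fairness analysis in [1] does.

### 3.2 Measuring Unfairness

Fix a group $g$, a directed path $P$ in its tree, and $m\ge1$ other unicast flows whose route is exactly $P$. Let $z$ be the mean rate of these flows. In an optimal split they all have rate $z$, by strict concavity. Let $W$ be the total rate of the sessions of $g$ that use every link of $P$. The *unfairness* is $W/z$.

We write $\Gamma_u(R,m)$ for the supremum of the unfairness over all networks, all optimal splits, and all such choices in which $g$ has at most $R$ receivers. We abbreviate $\Gamma_{u_\alpha}$ to $\Gamma_\alpha$. When splitting is forbidden, the corresponding quantity for $u_\alpha$ is $R^{1/\alpha}$ (compare [1, equation (55)]).

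## 4 The Structure of Optimal Splits

### 4.1 Ladders

If bandwidth $x\ge0$ is released along $P$ and shared by the $m$ flows, they gain

$$\Psi(x)=m\,[\,u(z+x/m)-u(z)\,].$$

This function is increasing and concave, with $\Psi(0)=0$. It is therefore subadditive, and $\Psi(x)\le u'(z)\,x$.

A *ladder* with base $z>0$ consists of rates $0<x_1<\dots<x_K$, called rungs, and positive integers $r_1,\dots,r_K$ such that

$$r_i\,u'(x_i)\ge u'(z)\qquad(1\le i\le K),\tag{2}$$

$$r_i\,[\,u(x_i)-u(x_{i-1})\,]\ge\Psi(x_i)\qquad(2\le i\le K).\tag{3}$$

Its *size* is $\sum_i r_i$ and its *unfairness* is $\sum_i x_i/z$. It is *strict* if every inequality in (3) is strict.

Condition (2) says that slowing a session does not pay. Condition (3) says that merging it into the next slower session does not pay. These local conditions determine the worst case exactly.

**Theorem 1** *For every utility, $\Gamma_u(R,m)$ is the supremum of the unfairness of ladders of size at most $R$. Every ladder occurs as an optimal split in a tree network of depth two. If the ladder is strict, that split is the only optimal one.*

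**Proof:** Take an optimal split in any network. List the sessions of $g$ that use all of $P$, with rates $x_1\le\dots\le x_K$ and sizes $r_1,\dots,r_K$. We may lower $x_i$ by a small $\delta$ and raise each of the $m$ unicast rates by $\delta/m$. Optimality, with $\delta\to0$, gives (2).

We may also move the receivers of session $i$ into session $i-1$, keeping the rate $x_{i-1}$. The load does not increase on any link, and it falls by $x_i$ on each link of $P$. Giving this bandwidth to the unicast flows and using optimality yields (3). Since $\Psi(x_i)>0$, the rates are distinct, and we have a ladder.

Conversely, given a ladder, let the source have one outgoing link $l_0$ of capacity $mz+\sum_i x_i$. The $m$ unicast flows use only $l_0$. For each $i$, attach $r_i$ receivers to the far end of $l_0$ by private links of capacity $x_i$, and call them class $i$. The *canonical split* serves class $i$ by one session of rate $x_i$ and gives each unicast flow rate $z$. It is feasible.

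Compare any feasible split with the canonical one. Set $x_0=0$. Let $y_i$ be the largest rate in $(x_{i-1},x_i]$ of a session of the group, with $y_i=0$ if there is none. Put $d_i=x_i-y_i$. The group places load at least $\sum_i y_i$ on $l_0$, so the unicast flows gain at most

$$\Psi\Big(\sum_i d_i\Big)\le\sum_i\Psi(d_i).$$

If $y_i>0$, no receiver of class $i$ has rate above $y_i$. By (2), the class loses at least

$$r_i\,[\,u(x_i)-u(y_i)\,]\ge r_i\,u'(x_i)\,d_i\ge\Psi(d_i),$$

and the first inequality is strict when $d_i>0$. If $y_i=0$, then $i\ge2$ and no receiver of class $i$ has rate above $x_{i-1}$. By (3), the class loses at least $\Psi(x_i)=\Psi(d_i)$. The total loss covers the gain, so the canonical split is optimal.

For a strict ladder, a tie forces every $d_i=0$. Every receiver in class $i$ must then have rate $x_i$, and every unicast flow rate $z$. This leaves room on $l_0$ for just one session per class. □

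Replacing $u(x)$ by $u(zx)/(zu'(z))$ lets us assume that $z=1$ and $u'(1)=1$. This normalization leaves $u_\alpha$ unchanged for $\alpha>1$. All ladders used for lower bounds in Sections 5 and 6 are strict, so those bounds do not depend on how ties are broken.

### 4.2 Two Examples

Let $x_i=iz/K$ and $r_i=i$. This is a strict ladder for every $u$ and $m$. Indeed, (2) holds because $x_i\le z$, and

$$i\,[\,u(x_i)-u(x_{i-1})\,]>i\,u'(z)\,z/K=u'(z)\,x_i\ge\Psi(x_i).$$

Its size is $R=K(K+1)/2$ and its unfairness is $(K+1)/2>\sqrt{R/2}$. No session here is faster than a unicast flow, and the canonical rates are max-min fair for the canonical partition. The example therefore survives if (1) is used only to choose the partition and rates are set by max-min fairness.

Our second example is an instance of the following construction.

**Lemma 1** *Suppose that positive integers $n,K$ and rates $y,z>0$ satisfy*

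$$n\,u'(y)\ge u'(z),\qquad n\,y\,u'(y)\ge K\,\Psi(y).$$

*Then $x_i=iy/K$, $r_i=n$ is a strict ladder of size $nK$ and unfairness $(K+1)y/(2z)$.*

**Proof:** We have $u'(x_i)\ge u'(y)$, $u(x_i)-u(x_{i-1})>u'(y)\,y/K$ and $\Psi(x_i)\le\Psi(y)$. □

Take $u=u_2$ and $m=z=1$, so that $\Psi<1$. The lemma applies with $y=K$ and $n=K^2$. For $K=100$, a million receivers are split into sessions of rates $1,2,\dots,100$, while the TCP flow gets rate 1. The unfairness is 5050, whereas the bound without splitting is 1000.

## 5 Lower Bounds for Arbitrary Utilities

### 5.1 Any Number of Competitors

The first example can be improved by a factor of order $\sqrt{\ln R}$. We spread the rungs over many scales, after choosing the base rate to suit the utility.

**Theorem 2** *For every utility $u$, every $m\ge1$ and every $R\ge100$,*

$$\Gamma_u(R,m)\ge\sqrt{R\ln R}\,\Big(1-\frac{\ln\ln R+3}{\ln R}\Big).$$

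**Proof:** Put $A=\sqrt{R/\ln R}$ and $\tau=\ln A$. Then $2\tau=\ln R-\ln\ln R>3$.

We first choose the base. Let $G(t)=e^{2t}u'(e^t)$ and $\phi(v)=\min(v,2)$, and define the continuous function

$$I(t)=\int_{-\tau}^{\tau}\phi\Big(\frac{G(t+s)}{G(t)}\Big)\,ds.$$

For every $v>0$ we have $\phi(v)+\phi(1/v)\ge2$. Let $N=\tau^2$. The region $Q=\{(t,t')\in[0,N]^2:|t-t'|\le\tau\}$ is symmetric and has area $2\tau N-\tau^2$. Pairing $(t,t')$ with $(t',t)$ gives

$$\int_0^N I(t)\,dt\ge\iint_Q\phi\Big(\frac{G(t')}{G(t)}\Big)\,dt\,dt'\ge2\tau N-\tau^2=(2\tau-1)N.$$

Hence $I(t_0)\ge2\tau-1$ for some $t_0$. Take $z=e^{t_0}$ and normalize so that $z=u'(z)=1$. With $w(x)=\min(u'(x),\,2/x^2)$, the substitution $x=e^s$ gives

$$\int_{1/A}^{A}x\,w(x)\,dx\ge2\tau-1.$$

The points where $x\,w(x)<1/A$ contribute at most 1 to this integral. Discard them, and then cut the remaining set off from above. We obtain a compact set $E\subseteq[1/A,A]$ with

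$$A\,x\,w(x)\ge1\ \text{ on }E,\qquad\int_E x\,w(x)\,dx=2\tau-2.\tag{4}$$

We now place the rungs. Let $\nu$ be the measure with density $A\,w(x)$ on $E$. Its mass is at most $A\int_{1/A}^\infty2x^{-2}dx=2A^2$. Its mass exceeds 1, because $\int x\,d\nu=A(2\tau-2)>A$. Let $K$ be the integer part of the mass. For $1\le i\le K$, set

$$x_i=\min\{x:\nu([0,x])=i\},\qquad r_i=\lfloor Ax_i\rfloor+1.$$

Since $E$ is closed, $x_i\in E$. By (4), $r_iu'(x_i)\ge Ax_iw(x_i)\ge1$, which is (2). For $i\ge2$,

$$u(x_i)-u(x_{i-1})\ge\frac{\nu((x_{i-1},x_i])}{A}=\frac1A.$$

The left side of (3) is thus greater than $x_i\ge\Psi(x_i)$, and we have a strict ladder.

Let $W=\sum_i x_i$. There is unit mass up to $x_1$ and between consecutive rungs, and less than unit mass above $x_K$. All of it lies in $[0,A]$. Bounding $x$ by the endpoints of each interval gives $W-A\le\int x\,d\nu\le W+A$, that is,

$$A(2\tau-3)\le W\le A(2\tau-1).$$

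The size of the ladder is at most $AW+K\le A^2(2\tau+1)\le R$, since $\ln\ln R\ge1$. The lower bound on $W$ is the one claimed. □

### 5.2 Few Competitors

With few competitors there are two sources of unfairness. If marginal utility falls steeply, slow receivers are so valuable that each gets its own session. If it falls gently, fast sessions are large, and a few unicast flows gain too little from a merger to justify it. We quantify each effect and then show that no utility avoids both.

**Lemma 2** *Let $a>1$, and let $R$ and $m$ be positive integers.*

*(i) If $u'(zR^{-1/a})\ge R\,u'(z)$ for some $z$, then $\Gamma_u(R,m)\ge\frac12R^{1-1/a}$.*

*(ii) If there is a $y$ such that $t^au'(t)\le y^au'(y)$ for all $0<t\le y$, then*

$$\Gamma_u(R,m)\ge\max\Big\{R^{1/a},\ \frac{a-1}{4a}\Big(\frac{R^2}{m^{a-1}}\Big)^{1/(a+1)}\Big\}.$$

**Proof:** For (i), apply Lemma 1 with $n=1$, $K=R$ and $y=zR^{-1/a}$. Its second condition holds because $y\,u'(y)\ge R\,y\,u'(z)\ge R\,\Psi(y)$.

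For (ii), the single rung $x_1=y$, with $r_1=R$ and base $yR^{-1/a}$, satisfies (2). This gives the bound $R^{1/a}$. For the other bound, set

$$D=(Rm)^{1/(a+1)},\quad\theta=\frac{a-1}{2a},\quad z=\frac yD,\quad n=\lceil D^a\rceil,\quad K=\Big\lfloor\frac{\theta D}{m}\Big\rfloor.$$

We must show that $\Gamma_u(R,m)\ge\theta D^2/(2m)$. If $K=0$, then $D/m<1/\theta$. In that case $D^2/m=R^{1/a}(D/m)^{1-1/a}\le R^{1/a}/\theta$, and the first bound suffices.

Suppose that $K\ge1$. The hypothesis gives $u'(z)\le D^au'(y)\le n\,u'(y)$. It also gives

$$\Psi(y)\le m\int_z^{y+z}u'(t)\,dt\le m\,u'(y)\Big(\frac{y^az^{1-a}}{a-1}+z\Big)\le\frac{m\,z\,D^a\,u'(y)}{2\theta},$$

where we used $u'(t)\le u'(y)(y/t)^a$ on $[z,y]$ and $u'(t)\le u'(y)$ beyond $y$. Thus $K\Psi(y)\le n\,y\,u'(y)$, and Lemma 1 applies. The size is $nK\le2\theta D^{a+1}/m\le R$. The unfairness is $(K+1)D/2\ge\theta D^2/(2m)$. □

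For $0\le\mu\le1/2$, let $a(\mu)$ be the root $a>1$ of

$$1-\frac1a=\frac{2-\mu(a-1)}{a+1},\tag{5}$$

and let $\gamma(\mu)$ be the common value of the two sides. Explicitly,

$$\gamma(\mu)=2+\frac\mu2-\frac12\sqrt{\mu^2+8\mu+8}.$$

As $\mu$ goes from 0 to $1/2$, $a(\mu)$ falls from $1+\sqrt2$ to 2, and $\gamma(\mu)$ falls from $2-\sqrt2\approx0.586$ to $1/2$.

**Theorem 3** *Let $0\le\mu\le1/2$, $R\ge2$ and $1\le m\le R^\mu$. Every utility $u$ satisfies*

$$\Gamma_u(R,m)\ge\tfrac18R^{\gamma(\mu)}.$$

**Proof:** Let $a=a(\mu)$, $q=R^{1/a}>1$ and $F(t)=t^au'(t)$. If $F(z/q)\ge F(z)$ for some $z$, then Lemma 2(i) gives the result.

Otherwise $F(t)<F(qt)$ for every $t>0$. Let $y$ maximize $F$ on $[1/q,1]$. Any $t\le y$ can be moved into this interval by multiplying by $q$ zero or more times, so $F(t)\le F(y)$. Lemma 2(ii) now applies. By (5) and $m\le R^\mu$, it gives at least $\frac{a-1}{4a}R^{\gamma(\mu)}$. Finally, $\frac{a-1}{4a}\ge\frac18$ because $a\ge2$. □

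## 6 Effect of the Fairness Exponent

We now show that the $\alpha$-fair family attains these limits. The case $\alpha=1$ is immediate. Condition (2) reads $x_i/z\le r_i$, so $\Gamma_1(R,m)=R$. For $\alpha>1$, define

$$S_\alpha(R)=\begin{cases}R^{1/\alpha}&1<\alpha<2,\\ \sqrt{R\ln R}&\alpha=2,\\ R^{1-1/\alpha}&\alpha>2.\end{cases}$$

**Theorem 4** *Fix $\alpha>1$. For all $R\ge2$ and $m\ge1$, with constants depending only on $\alpha$,*

$$\Gamma_\alpha(R,m)=\Theta\bigg(S_\alpha(R)+\Big(\frac{R^2}{m^{\alpha-1}}\Big)^{1/(\alpha+1)}\bigg).$$

**Proof:** The utility $u_\alpha$ meets both hypotheses of Lemma 2 with $a=\alpha$. This gives every term of the lower bound except $\sqrt{R\ln R}$. That term comes from Theorem 2, and from $\Gamma_2\ge1$ when $R<100$.

For the upper bound, take a ladder of size at most $R$ with $z=1$. Condition (2) says that $x_i^\alpha\le r_i$. Also

$$\Psi(x)=m\int_1^{1+x/m}t^{-\alpha}dt\ge2^{-\alpha}\min(x,m).$$

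Group the rungs into octaves $(y,2y]$, where $y$ is an integer power of two. Only octaves with $y<R^{1/\alpha}$ are occupied. Suppose that an octave has $k$ rungs, $n_y$ receivers and total rate $W_y\le2yk$. Since $k\le R$ and $ky^\alpha\le R$,

$$W_y\le2Ry,\qquad W_y\le2Ry^{1-\alpha}.\tag{6}$$

If $k\ge2$, divide (3) by $r_i$ and sum over the upper $k-1$ rungs of the octave. The utility differences telescope, and Cauchy–Schwarz gives

$$\Psi(y)\,\frac{(k-1)^2}{n_y}\le\Psi(y)\sum_i\frac1{r_i}\le u_\alpha(2y)-u_\alpha(y)\le y^{1-\alpha}.$$

Therefore, for every $k$,

$$W_y\le2y+C\sqrt{\frac{n_y\,y^{3-\alpha}}{\min(y,m)}},\qquad C=2^{1+\alpha/2}.\tag{7}$$

The terms $2y$ sum to at most $4R^{1/\alpha}=O(S_\alpha)$. We bound what remains in three ranges.

- **$y\le R^{-1/\alpha}$.** By (6), these octaves carry at most $4R^{1-1/\alpha}=O(S_\alpha)$.

- **$R^{-1/\alpha}<y\le m$.** Since $\sum_y n_y\le R$, Cauchy–Schwarz bounds the sum of the square-root terms in (7) by $C\big(R\sum_y y^{2-\alpha}\big)^{1/2}$. The inner sum runs over powers of two between $R^{-1/\alpha}$ and $R^{1/\alpha}$. It is $O(R^{|2-\alpha|/\alpha})$ if $\alpha\ne2$, and $O(\ln R)$ if $\alpha=2$. In each case the result is $O(S_\alpha)$.

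- **$y>m$.** If $\alpha\ge3$, then $y^{3-\alpha}/m\le1$, and there are $O(\ln R)$ octaves. They contribute $O(\sqrt{R\ln R})=O(S_\alpha)$. If $\alpha<3$, let $D=(Rm)^{1/(\alpha+1)}$. By (7), the octaves with $y\le D$ contribute $O(\sqrt{R/m}\,D^{(3-\alpha)/2})$. By (6), the others contribute $O(RD^{1-\alpha})$. Both are $O(D^2/m)$, which is the second term of the theorem. □

For the TCP-like utility and many competitors, the same idea yields the leading constant.

**Theorem 5** *As $R\to\infty$, uniformly over $m\ge\sqrt R$,*

$$\Gamma_2(R,m)=(1+o(1))\sqrt{R\ln R}.$$

**Proof:** The lower bound is Theorem 2. For the upper bound, take a ladder with $z=1$ and size at most $R\ge3$. Then $x_i\le\sqrt R$ and $\Psi(x)=x/(1+x/m)$. Put $\delta=(\ln R)^{-1/4}<1$.

The rungs below $R^{-1/2}$ sum to at most $\sqrt R$. The rungs with $i=1$ or $x_i>(1+\delta)x_{i-1}$ grow geometrically, so they sum to at most $(1+1/\delta)\sqrt R$. Let $J$ index all other rungs. For $i\in J$, condition (3) gives

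$$\frac{x_i^2}{r_i}\le\Big(1+\frac{x_i}m\Big)\frac{x_i-x_{i-1}}{x_{i-1}}\le(1+\delta)\int_{x_{i-1}}^{x_i}\Big(\frac1t+\frac1m\Big)dt.$$

These intervals have disjoint interiors and lie in $[R^{-1/2}/2,\,R^{1/2}]$. Hence $\sum_{i\in J}x_i^2/r_i\le(1+\delta)(\ln R+2)$. By Cauchy–Schwarz,

$$\sum_i x_i\le\sqrt{(1+\delta)\,R\,(\ln R+2)}+(2+1/\delta)\sqrt R=(1+o(1))\sqrt{R\ln R}.\qquad\square$$

Combining Theorems 2–5 identifies the best that any utility can do.

**Corollary 1** *For fixed $0\le\mu<1/2$ and $m=\lfloor R^\mu\rfloor$,*

$$\inf_u\Gamma_u(R,m)=\Theta(R^{\gamma(\mu)}),$$

*and $u_{a(\mu)}$ attains this order. For $m\ge\sqrt R$, the infimum is $(1+o(1))\sqrt{R\ln R}$, and $u_2$ attains it asymptotically.*

## 7 Approximately Optimal Splitting

An operator may accept a small loss of utility in exchange for fairness. Call a feasible split *$\epsilon$-optimal* if its utility is at least that obtained by dividing every rate in an optimal split by $1+\epsilon$. For $u_\alpha$ with $\alpha>1$, the optimal value $U^*$ is negative, and the condition reads

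$$U^*-U\le\big((1+\epsilon)^{\alpha-1}-1\big)\,|U^*|.\tag{8}$$

A simple way to obtain such a split is *rounding*. Start from an optimal split. In each group with more than one receiver, round every session rate down to a power of $1+\epsilon$ and merge sessions of equal rate. No link load increases, and unicast rates are unchanged. The resulting rates must be enforced directly, since they need not maximize (1) for the new partition.

In a tree, a session uses all of $P$ exactly when it uses the last link of $P$. A merged session therefore uses $P$ only if one of its parts did. By (2), each part that used $P$ had rate at most $R^{1/\alpha}z$. Summing a geometric series shows that the unfairness after rounding is at most $(1+1/\epsilon)R^{1/\alpha}$, for every $m$.

With many competitors we can find the correct dependence on $\epsilon$. Let

$$V_\alpha(R,\epsilon)=\begin{cases}\sqrt{R\ln(1/\epsilon)}&\alpha=2,\\ R^{1/\alpha}\,\epsilon^{-(1-2/\alpha)}&\alpha>2.\end{cases}$$

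This has the order of $R^{1/\alpha}$ for constant $\epsilon$, and equals $S_\alpha(R)$ at $\epsilon=1/R$.

**Theorem 6** *Fix $\alpha\ge2$. There is an $\epsilon_0>0$ such that the following hold for $1/R\le\epsilon\le\epsilon_0$, with constants depending only on $\alpha$.*

*(a) In every network, rounding gives an $\epsilon$-optimal split in which each group of at most $R$ receivers has unfairness $O(V_\alpha(R,\epsilon))$ against any $m\ge R^{1/\alpha}$ unicast flows with a common route in its tree.*

*(b) There is a network with one group of at most $R$ receivers and $m\ge R^{1/\alpha}$ such flows in which every $\epsilon$-optimal split has unfairness $\Omega(V_\alpha(R,\epsilon))$.*

**Proof:** For (a), consider the ladder of the optimal split, normalized to $z=1$. Put $y_0=(R\epsilon^2)^{1/\alpha}$. After rounding and merging, the rungs of rate at most $2y_0$ contribute at most $2y_0(1+1/\epsilon)=O(V_\alpha)$.

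The other rungs lie in octaves with $y_0<y<R^{1/\alpha}\le m$. By (7) and Cauchy–Schwarz, they carry at most

$$4R^{1/\alpha}+C\Big(R\sum_{y_0<y<R^{1/\alpha}}y^{2-\alpha}\Big)^{1/2}.$$

The sum is $O(\ln(1/\epsilon))$ if $\alpha=2$, and $O(y_0^{2-\alpha})$ if $\alpha>2$. This proves (a).

For (b), we use ladders with $z=1$ and a factor of two to spare:

$$r_i\,u_\alpha'(x_i)\ge2,\qquad r_i\,[\,u_\alpha(x_i)-u_\alpha(x_{i-1})\,]\ge2x_i\quad(i\ge2).\tag{9}$$

Let $W=\sum_i x_i$ and $m=\lceil\max(W,R^{1/\alpha})\rceil$, and build the network of Theorem 1. For any feasible split, define $d_i$ as in that proof and let $d=\sum_i d_i\le W$. By (9), the group loses at least $2d$, while the unicast flows gain at most $d$. Thus $d\le U^*-U$.

For an $\epsilon$-optimal split, (8) gives $d\le C_1\epsilon|U^*|$, where $C_1$ depends only on $\alpha$. The group's load is at least $W-d$, and the mean unicast rate is at most $1+d/m\le2$. The unfairness is therefore at least $W/4$, provided that

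$$C_1\,\epsilon\,|U^*|\le W/2,\qquad\text{where }|U^*|=\frac{m+\sum_i r_ix_i^{1-\alpha}}{\alpha-1}.\tag{10}$$

It remains to choose the ladder.

*Case $\alpha>2$.* For an integer $1\le K\le R$, put

$$n=\lfloor R/K\rfloor,\qquad y=\tfrac12\big(n/(4K)\big)^{1/\alpha},\qquad x_i=y(1+i/K),\qquad r_i=n.$$

Then $n\,u_\alpha'(x)\ge4K$ on $[y,2y]$, which gives (9). We have $W=\Theta(Ky)=\Theta(K^{1-2/\alpha}R^{1/\alpha})$, so $m=O(W)$. Also $\sum_i r_ix_i^{1-\alpha}\le Kny^{1-\alpha}=O(KW)$. Hence $|U^*|\le C_2KW$, with $C_2$ depending only on $\alpha$.

Let $c=\min(1,1/(2C_1C_2))$, take $\epsilon_0\le c$, and choose $K=\lfloor c/\epsilon\rfloor$. Then $1\le K\le R$, condition (10) holds, and $W=\Theta(V_\alpha)$.

*Case $\alpha=2$.* Put

$$K=\lfloor\epsilon^{-1/2}\rfloor\le\sqrt R,\qquad H=\sum_{j=1}^K\frac1j,\qquad A=\sqrt{\frac R{3H}}.$$

For $1\le j\le K$, use a rung of rate $A/j$ with $\lceil2A^2/j\rceil$ receivers. Adjacent rungs differ in utility by $1/A$, and both parts of (9) follow.

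If $\epsilon_0$ is small, then $R\ge1/\epsilon_0$ is large enough that $A^2\ge K$. The rung of rate $A/j$ then has at most $3A^2/j$ receivers, so the size is at most $3A^2H=R$. We have $W=AH=\Theta(V_2)$ and $m=O(W)$, and therefore $|U^*|\le m+3AK=O(KW)$. Since $\epsilon K\le\sqrt{\epsilon_0}$, condition (10) holds for small enough $\epsilon_0$. □

## 8 Conclusion

This paper studied the fairness of receiver-weighted utility maximization when the objective also decides how groups are split. On fixed routing trees, the worst case over all networks is governed by two local conditions on a ladder of rates. Under exactly optimal splitting, no increasing, strictly concave, differentiable utility can keep unfairness below order $R^{2-\sqrt2}$ against one flow, or below $(1-o(1))\sqrt{R\ln R}$ against any number of flows. The first bound is attained at $\alpha=1+\sqrt2$, and the second by the TCP-like utility when there are at least $\sqrt R$ competitors.

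A protocol that relies on a large $\alpha$ for fairness must therefore depart from optimal splitting, for example by keeping the rates of a group's sessions geometrically separated. Theorem 6 gives the cost of doing so for $\alpha\ge2$ and at least $R^{1/\alpha}$ competitors. We have not determined the tight tradeoff for fewer competitors. Our model also assumes a common utility for all receivers, and the effect of unequal round-trip times remains to be studied.
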